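\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Identifiability of dynamic networks: when are the conditions on dources and dinks sufficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mapurunga, Gevers and Bazanella proved that generic identifiability of a dynamic network requires exciting its sources and dources, measuring its sinks and dinks, and exciting or measuring every other node. We ask for which graphs these conditions are also sufficient. Call a walk taut if no two consecutive edges of it can be replaced by a single edge. We show that the conditions are sufficient for a graph and all its induced subgraphs if and only if each ordered pair of nodes is joined by at most one taut walk. Equivalently, no induced subgraph is a loop, a pair of parallel paths on four or more nodes, or a Wheatstone bridge. These graphs can be recognized in polynomial time, whereas deciding sufficiency for a single graph is coNP-hard. For the graphs in this class we find all minimal excitation and measurement patterns, and we determine which modules are generically identifiable under an arbitrary pattern. Sufficiency extends to every network, loops included, that enters the class when its nodes that are both excited and measured are split in two.
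\end{abstract}

\section{Introduction}

This paper is about the choice of excitations and measurements that make a dynamic network identifiable. In the framework of \cite{VDHB}, the nodes of a known directed graph carry signals and its edges carry unknown transfer functions, called modules. The modules must be recovered from the transfer matrix that links the excited nodes to the measured ones. When all nodes are excited, generic identifiability is characterized by vertex-disjoint paths \cite{HGB}.

The study of networks that are only partly excited and partly measured began with \cite{BGH}. There it was shown that sources must be excited, sinks must be measured, and each node must be excited or measured. It was also shown that nothing more is needed for a tree. A choice of excited and measured nodes is now called an excitation and measurement pattern (EMP), and it is valid if it yields generic identifiability \cite{MBopt}.

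The valid EMPs have since been characterized for some parallel networks \cite{MBpar} and for loops \cite{MGBloop,CSLVnec}. An exact combinatorial condition is also known for separable networks, whose unknown modules link two known subnetworks \cite{LHsep}. For acyclic networks, sufficient conditions and constructions of valid EMPs appear in \cite{CSLVdag,MGBdag}. In particular, Corollary~1 of \cite{CSLVdag} extends the result on trees to acyclic graphs with at most one path between any two nodes. Generic \emph{local} identifiability has a rank test \cite{LHloc}, but it does not imply generic identifiability \cite{Hansson}. All results below concern the latter, stronger notion.

Mapurunga, Gevers and Bazanella \cite{MGB} found that two further kinds of nodes are constrained in any network: dources must be excited and dinks must be measured. They also showed that no other individual excitation or measurement is indispensable. Their conditions are thus the strongest that can be imposed one node at a time. This suggests a question that, to our knowledge, has not been asked: \emph{for which graphs are these conditions sufficient?} On such a graph, once the compulsory signals are placed, each remaining node can be given an actuator or a sensor, whichever is cheaper, regardless of the other choices.

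We call such graphs exact. Every graph is an induced subgraph of an exact one, and we prove that exactness is coNP-hard to decide. As in the theory of perfect graphs \cite{CRST}, a structure appears when the property is required of all induced subgraphs, that is, when it must survive the removal of nodes. Our main result characterizes these graphs, both by a uniqueness property of walks and by a list of forbidden induced subgraphs. They form the largest class closed under node removal on which the theorem of \cite{MGB} has a converse.

Section~\ref{sec:defs} presents the setting and introduces taut walks. The characterization is proved in Section~\ref{sec:main} and the hardness result in Section~\ref{sec:hard}. Section~\ref{sec:modules} determines, for the graphs of our class, which modules an arbitrary EMP identifies. Section~\ref{sec:split} derives a sufficient condition for general graphs, and an upper bound on the number of signals that they need. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclu}.

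\section{Definitions, Notations and Preliminaries}\label{sec:defs}

Let $\cG$ be a directed graph without self-loops on a set $\cW$ of $n$ nodes. A dynamic network on $\cG$ is a system
\begin{equation}
w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t),
\end{equation}
in which $G_{ji}$ is the module of the edge $i\to j$, and is zero if there is no such edge. The selection matrices $B$ and $C$ define the EMP. We use the following notations.
\begin{itemize}
\item $\cB$ and $\cC$ are the sets of excited and of measured nodes.
\item $T=(I-G)^{-1}$, and $M=CTB$ is the known input-output matrix.
\item $\cB_0$ is the set of nodes $i$ having an out-neighbor $j$ such that every in-neighbor of $i$ has an edge to $j$.
\item $\cC_0$ is the set of nodes $j$ having an in-neighbor $i$ that has an edge to every out-neighbor of $j$.
\item $d=|\cB_0\cap\cC_0|$.
\end{itemize}
Thus $\cB_0$ consists of the \textbf{dources} of \cite{MGB} and the non-isolated sources, and $\cC_0$ consists of the \textbf{dinks} and the non-isolated sinks. Walks and paths are directed, and $|\pi|$ is the number of edges of $\pi$.

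\noindent\textbf{Assumptions on the network matrix.}
All modules are unknown, real rational, proper and stable. The principal minors of $I-G(\infty)$ are nonzero, and $T$ is stable. On an acyclic graph the last two requirements hold automatically. As in \cite{HGB}, the modules are parametrized independently, each with a free gain. A nonzero real polynomial in the modules is therefore a nonzero transfer function for almost all parameter values.

\begin{definition}
A module $G_{ji}$ is \textbf{generically identifiable} if, for almost all parameter values, every network matrix $\tilde G$ on $\cG$ with the same $M$ satisfies $\tilde G_{ji}=G_{ji}$. An EMP is \textbf{valid} if all modules are generically identifiable. The smallest value of $|\cB|+|\cC|$ over valid EMPs is denoted $\nu$, and the valid EMPs attaining it are \textbf{minimal}.
\end{definition}

\begin{definition}
An EMP is \textbf{admissible} if $\cB,\cC\ne\emptyset$, $\cB_0\subseteq\cB$, $\cC_0\subseteq\cC$ and $\cB\cup\cC=\cW$. A graph is \textbf{exact} if all its admissible EMPs are valid.
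\end{definition}

\begin{proposition}[{\cite[Theorem III.1]{MGB}}]\label{prop:nec}
On a graph without isolated nodes, every valid EMP is admissible.
\end{proposition}

Restricting to stable modules does not affect this result. If $i\in\cB_0$ and $j$ is as in the definition of $\cB_0$, adding a small real multiple of row $i$ of $I-G$ to row $j$ gives another network matrix on $\cG$, and changes only column $i$ of $T$. The case of $\cC_0$ is dual, and the signal of a node outside $\cB\cup\cC$ can be rescaled by a constant.

\begin{definition}
A \textbf{turn} at node $i$ is a walk $h\to i\to j$, where $h=j$ is allowed. It is \textbf{slack} if $h\to j$ is an edge, and \textbf{taut} otherwise. A walk is taut (slack) if all its turns are taut (slack); walks with at most one edge are both. A graph is \textbf{unitaut} if, for all nodes $i$ and $j$, equal or not, there is at most one taut walk from $i$ to $j$.
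\end{definition}

Acyclic graphs with at most one path between any two nodes are unitaut. So are transitively closed acyclic graphs, which have no taut turn at all. The class is also closed under gluing two graphs at one node, and under adding a source connected to all nodes.

We shall use two technical lemmas. Item 2) of the first one is the link between taut walks, dources and dinks.

\begin{lemma}\label{lem:taut}
The following hold in every graph.
\begin{enumerate}
\item The node sequence of any walk has a subsequence that is a taut walk with the same ends.
\item A node is in $\cB_0$ if and only if one of its outgoing edges is not the second edge of any taut turn. It is in $\cC_0$ if and only if one of its incoming edges is not the first edge of any taut turn.
\item If the graph is unitaut, then it is acyclic and its induced subgraphs are unitaut.
\end{enumerate}
\end{lemma}
\begin{proof}
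For 1), delete the middle node of a slack turn as long as there is one. Item 2) restates the definitions. For 3), a shortest directed cycle has no chord. Going round it once is therefore a taut walk from a node to itself, and the walk without edges is a second one. Finally, a turn of an induced subgraph is taut there if and only if it is taut in the whole graph.
\end{proof}

On an acyclic graph, $T_{ji}$ is the sum, over the paths from $i$ to $j$, of the products of their modules. For an edge $e=(i\to j)$ and a path $\pi$, put
\[
F_e=T_{ji},\qquad F_\pi=\prod_{e\in\pi}F_e .
\]

\begin{lemma}\label{lem:F}
On an acyclic graph, the map $G\mapsto(F_e)$ is a polynomial bijection with a polynomial inverse, both with integer coefficients. If the graph is unitaut, then
\begin{equation}\label{eq:T}
T_{ji}=F_\pi\quad\text{if $\pi$ is the taut path from $i$ to $j$,}
\end{equation}
and, for every edge $i\to j$,
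\begin{equation}\label{eq:G}
G_{ji}=\sum_{\pi\text{ slack, from $i$ to $j$}}(-1)^{|\pi|-1}F_\pi .
\end{equation}
\end{lemma}
\begin{proof}
Number the nodes in topological order. For $e=(i\to j)$, the difference $F_e-G_{ji}$ is a polynomial in modules $G_{lk}$ with $l-k<j-i$. The first claim follows by induction on $j-i$.

Now let the graph be unitaut, and let $\pi=(v_0,\dots,v_k)$ be the taut path from $i$ to $j$. By Lemma~\ref{lem:taut}, every path from $i$ to $j$ visits $v_0,\dots,v_k$ in this order. These paths are thus exactly the concatenations of paths from $v_{r-1}$ to $v_r$, for $r=1,\dots,k$. This gives (\ref{eq:T}).

Let $S_{ji}=\sum(-1)^{|\pi|}F_\pi$, the sum being over slack paths from $i$ to $j$, so that $S_{ii}=1$. Expand $TS$ by means of (\ref{eq:T}). A path $\pi=(v_0,\dots,v_k)$ with $k\ge1$ contributes $(-1)^rF_\pi$ for each $r\in\{0,\dots,k\}$ such that its turns before $v_r$ are slack and its turns after $v_r$ are taut. If such an $r$ exists, then $\pi$ has some number $a\ge 0$ of slack turns followed only by taut ones, and the possible values of $r$ are $a$ and $a+1$. The two contributions cancel. Hence $TS=I$, so $S=I-G$, which gives (\ref{eq:G}).
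\end{proof}

In particular, on an acyclic graph any choice of proper stable $F_e$ defines a network matrix. The triangular relation between $G$ and $T$ is exploited in \cite{MGBdag}, and monomial parametrizations resembling (\ref{eq:T}) occur for Gaussian graphical models \cite{MS}. The cancellation behind (\ref{eq:G}) is the classical inversion of \cite{Froberg,CSV}.

\section{The graphs whose induced subgraphs are all exact}\label{sec:main}

Three kinds of graphs will be the obstructions. Each has only the edges listed.
\begin{itemize}
\item A \textbf{loop} is a directed cycle on two or more nodes.
\item A \textbf{parallel pair} consists of two paths from a node $s$ to a node $t$, with no other common node and with at least four nodes in total. One of them may be a single edge.
\item The \textbf{bridge} has four nodes and the edges $1\to2$, $1\to3$, $2\to3$, $2\to4$, $3\to4$.
\end{itemize}

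\begin{theorem}\label{th:main}
For any graph $\cG$, the following are equivalent.
\begin{enumerate}
\item $\cG$ and all its induced subgraphs are exact.
\item $\cG$ is unitaut.
\item No induced subgraph of $\cG$ is a loop, a parallel pair or the bridge.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{2) implies 1).} By Lemma~\ref{lem:taut}, it suffices to show that a unitaut graph is exact. Take an admissible EMP and an edge $e=(i\to j)$. The graph is acyclic, so $e$ extends to a maximal taut path, say from $b$ to $c$. By Lemma~\ref{lem:taut}, $b\in\cB_0$ and $c\in\cC_0$. If $i$ is excited, replace $b$ by $i$. If $j$ is measured, replace $c$ by $j$. The remaining path is still taut, and (\ref{eq:T}) gives
\begin{equation}\label{eq:three}
T_{cb}=T_{cj}\,F_e\,T_{ib}.
\end{equation}
Here $T_{cb}$ is an entry of $M$. If $i$ is excited, then $T_{ib}=1$. Otherwise $i$ is measured and $T_{ib}$ is an entry of $M$. Likewise, $T_{cj}$ is $1$ or an entry of $M$. Generically these two factors are nonzero. Since (\ref{eq:three}) also holds for any $\tilde G$ with the same $M$, we get $\tilde F_e=F_e$ for all $e$. Lemma~\ref{lem:F} then gives $\tilde G=G$.

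\emph{1) implies 3).} For each obstruction we give an admissible EMP and a perturbation that changes $G$ but not $M$, whenever the modules are nonzero. Each perturbation depends on a real number $\eps$. It preserves the assumptions for small $\eps$, because the modules then remain proper and stable, and move uniformly little on $|z|\ge1$. Invalid EMPs for loops and parallel paths are well known \cite{MBpar,MGBloop,CSLVnec}; we include the computations for completeness.

In the loop $1\to2\to\dots\to k\to1$ all turns are taut, so $\cB_0=\cC_0=\emptyset$. Excite node $1$ and measure the others. Write $a=G_{21}$ and $b=G_{1k}$, and let $\gamma$ be the product of the other modules. Then $M$ depends on $a$ and $b$ only through $T_{21}=a/(1-ab\gamma)$, which is unchanged by
\[
\tilde a=\frac{a}{1+\eps a\gamma},\qquad \tilde b=b+\eps .
\]

In a parallel pair all turns are taut, so $\cB_0=\{s\}$ and $\cC_0=\{t\}$. Excite $s$ and measure the other nodes. If $p$ and $q$ are the in-neighbors of $t$, column $s$ of $T$ is unchanged by
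\[
\tilde G_{tp}=G_{tp}+\eps T_{qs},\qquad \tilde G_{tq}=G_{tq}-\eps T_{ps}.
\]

In the bridge, take $\cB=\cB_0=\{1,2\}$ and $\cC=\cC_0=\{3,4\}$. The entries of $M$ are
\begin{align*}
T_{31}&=G_{31}+G_{32}G_{21}, & T_{32}&=G_{32},\\
T_{41}&=T_{42}G_{21}+G_{43}G_{31}, & T_{42}&=G_{42}+G_{43}G_{32}.
\end{align*}
They are unchanged by
\begin{align*}
\tilde G_{21}&=G_{21}+\eps G_{31}, & \tilde G_{31}&=(1-\eps G_{32})G_{31},\\
\tilde G_{43}&=\frac{G_{43}-\eps T_{42}}{1-\eps G_{32}}, & \tilde G_{42}&=T_{42}-\tilde G_{43}G_{32}.
\end{align*}

\emph{3) implies 2).} Suppose that $\cG$ is not unitaut. If it has a directed cycle, a shortest one induces a loop. So let $\cG$ be acyclic, and let $\cH$ be a minimal induced subgraph that is not unitaut. It has two different taut paths $P$ and $Q$ from some $s$ to some $t$. If $s\to t$ is an edge, we choose $Q$ to be this edge.

By minimality, every node of $\cH$ is on $P$ or $Q$. By acyclicity, $s$ is then a source of $\cH$ and $t$ is a sink. Thus the paths from $a$ to $b$ all avoid $s$ if $a\ne s$, and all avoid $t$ if $b\ne t$. Minimality now gives:
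\begin{quote}
$(*)$ For $(a,b)\ne(s,t)$, the graph $\cH$ has at most one taut path from $a$ to $b$.
\end{quote}
It follows that $P$ and $Q$ have no common interior node, since they would agree before and after it. It also follows that neither path has a chord, except possibly the edge $s\to t$, which is then $Q$.

Suppose first that no edge joins the interiors of $P$ and $Q$. Then $\cH$ is the union of the two paths. It has at least four nodes, since otherwise the longer path would be a slack turn. So $\cH$ is a parallel pair.

Otherwise both paths have interior nodes, and by symmetry there is an edge $p\to q$ from the interior of $P$ to that of $Q$. Consider any such edge. By $(*)$, the path that follows $P$ to $p$ and then goes to $q$ is not taut. Hence the predecessor of $p$ on $P$ has an edge to $q$. Repeating this, all nodes of $P$ from $s$ to $p$ have an edge to $q$. In particular $s\to q$ is an edge, so $q$ is the first interior node of $Q$. Dually, $p$ has an edge to all nodes of $Q$ from $q$ to $t$, and $p$ is the last interior node of $P$.

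Apply this conclusion to the edge from the first interior node of $P$ to $q$, and to the edge from $p$ to the last interior node of $Q$. We get $P=(s,p,t)$ and $Q=(s,q,t)$. The edge $s\to t$ is absent because $P$ is taut, and $q\to p$ is absent by acyclicity. So $\cH$ is the bridge.
\end{proof}

Combining the theorem with Proposition~\ref{prop:nec} solves the design problem for these graphs.

\begin{corollary}\label{cor:min}
On a unitaut graph without isolated nodes, an EMP is valid if and only if it is admissible, and $\nu=n+d$. The minimal EMPs are obtained by exciting $\cB_0$, measuring $\cC_0$, and choosing freely, for each node outside $\cB_0\cup\cC_0$, whether to excite it or to measure it.
\end{corollary}

Unitaut graphs with $m$ edges can be recognized in time $O(n(n+m))$. First check acyclicity. Then, for each node $s$, scan the later nodes in topological order, storing the last edge of the taut path from $s$ to each node reached. The taut paths from $s$ to $j$ correspond to the edges $i\to j$ for which $i=s$, or which form a taut turn with the edge stored at $i$. Reject as soon as some $j$ has two such edges.

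\section{Exactness of a single graph is hard to decide}\label{sec:hard}

The reference to induced subgraphs in Theorem~\ref{th:main} cannot be dropped. Given any graph, add a source with an edge to every node, and then a sink with an edge from every node, the new source included. All the old nodes become both dources and dinks. An admissible EMP then reveals every nonconstant entry of $T$, so the new graph is exact. Thus exactness alone forbids no induced subgraph. The next theorem shows that it has no polynomial-time test either, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Deciding whether a graph is exact is coNP-hard. This holds even for acyclic graphs whose paths have at most two edges, and in which $\cB_0$ contains only sources and $\cC_0$ only sinks.
\end{theorem}

\begin{proof}
Satisfiability of Boolean formulas in conjunctive normal form is NP-complete \cite{Cook}. From such a formula $\varphi$ we build, in polynomial time, a graph that is exact if and only if $\varphi$ is unsatisfiable.

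\emph{Step 1: a program.} Evaluating $\varphi$ one literal at a time gives an acyclic program with one state per literal occurrence, and two final states \emph{yes} and \emph{no}. Each non-final state $a$ tests a variable. It moves to a state $a^1$ if the variable is true, and to a state $a^0$ if it is false. On each transition, insert a state that tests a new variable and proceeds to the old target in both cases. A state and its successor then never test the same variable. The formula is satisfiable if and only if some assignment leads from the initial state to \emph{yes}.

\emph{Step 2: the graph.} Its nodes are sources, sinks and middle nodes. Sources and sinks are called terminals. Each middle node $v$ is attached to a set $R_v$ of terminals, by an edge from each source and to each sink of $R_v$. Certain source-sink pairs are declared to be \emph{gaps}. At the end of the construction, every source-sink pair that is not a gap is joined by an edge.

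For each state $a$, create a source $s_a$, a sink $t_a$, and the gap $\{s_a,t_a\}$. For each non-final $a$, with $b=a^1$ and $c=a^0$, also create a source $s'_a$, a sink $t'_a$, and the four intermediate gaps in the chains
\begin{align*}
&\{s_a,t_a\}\xrightarrow{t_a}\{s'_a,t_a\}\xrightarrow{s'_a}\{s'_a,t_b\}\xrightarrow{t_b}\{s_b,t_b\},\\
&\{s_a,t_a\}\xrightarrow{s_a}\{s_a,t'_a\}\xrightarrow{t'_a}\{s_c,t'_a\}\xrightarrow{s_c}\{s_c,t_c\}.
\end{align*}
The \emph{arrows} in these chains are not edges of the graph. Each joins two gaps and is labeled by their common terminal. Add an \emph{entry} arrow, with no origin, that ends at the gap of the initial state. Add an \emph{exit} arrow, with no end, that starts at the gap of \emph{yes}. Each of these two is labeled by the sink of its gap. The arrows form no directed cycle.

For each variable $x$, create a middle node $v_x$ attached to $s_a,t_a,s'_a,t'_a$ for all states $a$ that test $x$. It \emph{owns} the first arrows of the two chains of each such state. Each remaining arrow is owned by a new middle node, attached to the terminals of the one or two gaps that the arrow meets. Finally, consider a middle node $v$ and a terminal $r$, among those attached to it so far, that labels none of its arrows. For each such pair, create a terminal $\hat r$ of the opposite type, attached only to $v$, and a \emph{private} gap $\{r,\hat r\}$.

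The construction has the following property.
\begin{quote}
$(**)$ If $v$ owns an arrow labeled $r$, then the gaps $\{r,r'\}$ with $r'\in R_v$ are exactly the gaps met by that arrow.
\end{quote}
For $v_x$ this holds because consecutive states test different variables. For the other middle nodes it is immediate. Moreover, every terminal of $R_v$ lies in a gap contained in $R_v$. So every edge at $v$ belongs to a taut turn at $v$, and by Lemma~\ref{lem:taut} no middle node is in $\cB_0\cup\cC_0$.

\emph{Step 3: a linear system.} Adding signals preserves validity. It therefore suffices to consider EMPs in which sources are only excited, sinks are only measured, and each middle node is either excited or measured, but not both. Assume that all modules are nonzero. The nonzero entries of $M$ are among the $G_{vs}$ with $v$ measured, the $G_{tv}$ with $v$ excited, and
\begin{equation}\label{eq:gap}
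T_{ts}=G_{ts}+\sum_{v:\ s,t\in R_v}G_{tv}G_{vs}
\end{equation}
for sources $s$ and sinks $t$. In each product in (\ref{eq:gap}), exactly one factor is an entry of $M$. Call the other one \emph{unseen}, and let $\delta_{vr}$ be a change in the unseen module between $v$ and $r$.

If $\{s,t\}$ is not a gap, any change of the sum in (\ref{eq:gap}) is offset by a unique change of $G_{ts}$. If it is a gap, (\ref{eq:gap}) imposes one homogeneous linear equation on the $\delta_{vr}$. So $M$ determines $G$ if and only if these gap equations have only the zero solution. Here we use that a nonzero solution in rational functions can be scaled to be proper and stable.

The equation of a private gap has a single term, which must vanish. Hence $\delta_{vr}=0$ unless $r$ labels an arrow owned by $v$. Call such an arrow \emph{enabled} if the module between $v$ and $r$ is unseen. We are left with one unknown per enabled arrow. By $(**)$, it occurs with a nonzero coefficient exactly in the equations of the gaps that the arrow meets.

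\emph{Step 4: its solutions.} Let $x$ be true if $v_x$ is measured, and false if it is excited. Of the two arrows that leave the gap of a non-final state, only the one that starts the transition selected by this assignment is enabled. So at most one enabled arrow leaves any gap.

Suppose that there is a nonzero solution, and call an arrow \emph{live} if its unknown is nonzero. No gap meets exactly one live arrow. Hence every live arrow other than the entry is preceded by a live arrow. Going backwards, we reach the entry. All live arrows therefore lie on the unique route of enabled arrows that begins with the entry. The last live arrow on this route must be the exit, since otherwise the gap where it ends would meet only one live arrow. Thus the assignment leads to \emph{yes}. Consequently, if $\varphi$ is unsatisfiable, the graph is exact.

Conversely, take an assignment leading to \emph{yes}, and excite or measure each $v_x$ accordingly. Every other middle node owns just one arrow; choose its signal so that this arrow is enabled. There is then a route of enabled arrows from the entry to the exit, with $k$ gaps and $k+1$ arrows for some $k$. Setting all other unknowns to zero leaves $k$ homogeneous equations in $k+1$ unknowns. So this admissible EMP is not valid.
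\end{proof}

\section{Which modules does an arbitrary EMP identify?}\label{sec:modules}

We return to unitaut graphs and allow any EMP. Dources may be unexcited, dinks may be unmeasured, and nodes may be \textbf{hidden}, that is, neither excited nor measured.

Call an edge \textbf{visible} if it lies on a taut path from an excited node to a measured node. At a node $v$, consider the smallest equivalence relation on the visible edges incident to $v$ under which two such edges are equivalent whenever they form a taut turn at $v$. Its classes are the \textbf{channels} of $v$. For an edge $i\to j$, let $\cG[i,j]$ be the subgraph induced by $i$, $j$ and all nodes $k$ with $i\to k\to j$.

\begin{theorem}\label{th:modules}
Let $\cG$ be unitaut and let the EMP be arbitrary. The module of an edge $i\to j$ is generically identifiable if and only if
\begin{enumerate}
\item neither $i$ nor $j$ is hidden;
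\item all edges of $\cG[i,j]$ are visible;
\item at each hidden node of $\cG[i,j]$, the incident edges of $\cG[i,j]$ belong to a single channel.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the networks with the same $M$.} Assume that all $F_e$ are nonzero, as holds generically. For a second network, put $\rho_e=\tilde F_e/F_e$ and $\rho_\pi=\prod_{e\in\pi}\rho_e$. By (\ref{eq:T}), it has the same $M$ if and only if $\rho_\pi=1$ for all taut paths $\pi$ from $\cB$ to $\cC$. We claim that this holds if and only if
\begin{equation}\label{eq:gauge}
\rho_e=\lambda_{v,e}/\lambda_{u,e}\quad\text{for every visible } e=(u\to v),
\end{equation}
where the nonzero factors $\lambda_{v,e}$ equal $1$ if $v$ is not hidden, and otherwise depend only on $v$ and on the channel of $e$ at $v$.

If (\ref{eq:gauge}) holds, the product along a taut path from $\cB$ to $\cC$ telescopes to $1$. Conversely, for a visible edge $e=(u\to v)$, take a taut path $\pi'e\,\pi''$ from $\cB$ to $\cC$ and set
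\[
\lambda_{u,e}=\rho_{\pi'},\qquad \lambda_{v,e}=\rho_{\pi'}\rho_e=1/\rho_{\pi''}.
\]
Tautness concerns only consecutive edges, so any possible $\pi'$ can be combined with any possible $\pi''$. Hence these values do not depend on the choice of path.

If visible edges $e$ and $f$ form a taut turn at $v$, they lie for the same reason on a common taut path from $\cB$ to $\cC$. This gives $\lambda_{v,e}=\lambda_{v,f}$. Now let $v$ be excited. For a visible outgoing edge we may take $\pi'$ empty, so its factor at $v$ is $1$. A visible incoming edge either admits an empty $\pi''$ or forms a taut turn with a visible outgoing edge, so its factor is also $1$. The case of a measured node is dual, and the claim follows.

\emph{Step 2: reduction to slack paths.} Call a path \emph{rigid} if its ends are not hidden, its edges are visible, and its two edges at each hidden interior node are in the same channel. By (\ref{eq:gauge}), $M$ determines $F_\pi$ for every rigid $\pi$. By (\ref{eq:G}), it determines $G_{ji}$ if all slack paths from $i$ to $j$ are rigid.

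Suppose instead that such a path $\pi$ is not rigid, and let $\mu>0$ be real. If $\pi$ has an invisible edge $e$, multiply this one $F_e$ by $\mu$. Otherwise, some channel of a hidden node contains exactly one edge of $\pi$. In that case use (\ref{eq:gauge}) with the factor $\mu$ on this channel and $1$ elsewhere, and leave the $F_e$ of invisible edges unchanged.

In both cases we obtain a network with the same $M$, in which $F_\pi$ is multiplied by $\mu$ or $\mu^{-1}$. By (\ref{eq:G}), $\tilde G_{ji}$ is a Laurent polynomial in $\mu$. Different paths give different monomials in the $F_e$, so the coefficient of $\mu$ or of $\mu^{-1}$ is a nonzero polynomial in the $F_e$. By Lemma~\ref{lem:F}, it is generically nonzero. So $G_{ji}$ is not generically identifiable.

\emph{Step 3: the slack paths.} Any two nodes of a slack path $(v_0,\dots,v_k)$ are joined by an edge. This is clear for $k\le2$. For $k\ge3$, induction gives all these edges except $v_0\to v_k$. If that edge were missing, $(v_0,v_1,v_k)$ and $(v_0,v_2,v_k)$ would both be taut. Hence all slack paths from $i$ to $j$ lie in $\cG[i,j]$, and conditions 1)--3) make them rigid.

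Conversely, let $k$ and $l$ range over the nodes of $\cG[i,j]$ other than $i$ and $j$. The paths $(i,j)$ and $(i,k,j)$ are slack, and so is $(i,k,l,j)$ whenever $k\to l$ is an edge. They cover all edges of $\cG[i,j]$, so their rigidity gives 1) and 2). At a hidden node $k$, it also puts each outgoing edge of $\cG[i,j]$ in the channel of $i\to k$, and each incoming one in the channel of $k\to j$. Since $k\to j$ is itself outgoing, 3) follows.
\end{proof}

When no node is hidden, only condition 2) remains.

\section{Networks with loops and parallel paths}\label{sec:split}

Theorem~\ref{th:main} also yields valid EMPs for general graphs. For $Z\subseteq\cW$, let $\cG^Z$ be obtained by \textbf{splitting} each $u\in Z$ into a source $u^+$, which takes its outgoing edges, and a sink $u^-$, which takes its incoming edges.

\begin{theorem}\label{th:split}
Let $\cG$ be any graph, and let $Z\subseteq\cW$ be such that $\cG^Z$ is unitaut. Then every admissible EMP with $Z\subseteq\cB\cap\cC$ is valid.
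\end{theorem}

\begin{proof}
Let $N=\cW\setminus Z$, and put the same modules on $\cG^Z$ as on $\cG$. Excite the nodes $u^+$ and $\cB\cap N$, and measure the nodes $u^-$ and $\cC\cap N$. A turn at a node of $N$ is taut in $\cG^Z$ if and only if it is taut in $\cG$. By Lemma~\ref{lem:taut} this EMP is admissible for $\cG^Z$, and by Theorem~\ref{th:main} it is valid. It remains to obtain its input-output matrix from $M$, which is the usual passage from closed loop to open loop.

The subgraph on $N$ is acyclic, so $K=(I-G_{NN})^{-1}$ exists. The transfer matrix of the split network, from $N$ and the $u^+$ to $N$ and the $u^-$, has the four blocks $K$, $KG_{NZ}$, $G_{ZN}K$ and $H=G_{ZZ}+G_{ZN}KG_{NZ}$. Block inversion of $I-G$ gives $T_{ZZ}=(I-H)^{-1}$ and
\begin{align*}
K&=T_{NN}-T_{NZ}T_{ZZ}^{-1}T_{ZN}, & KG_{NZ}&=T_{NZ}T_{ZZ}^{-1},\\
H&=I-T_{ZZ}^{-1}, & G_{ZN}K&=T_{ZZ}^{-1}T_{ZN}.
\end{align*}
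Since $Z\subseteq\cB\cap\cC$, these expressions involve only entries of $M$ once they are restricted to measured rows and excited columns.
\end{proof}

For an acyclic graph, let $\tau_{ij}$ be the number of taut paths from $i$ to $j$, and let $\sigma=\sum_{i,j}\max(\tau_{ij}-1,0)$. The unitaut graphs are those with $\sigma=0$.

\begin{corollary}\label{cor:bound}
Let $\cG$ have no isolated node. If $Z\supseteq\cB_0\cap\cC_0$ and $\cG^Z$ is unitaut, then $n+d\le\nu\le n+|Z|$. If $\cG$ is acyclic, then
\begin{equation}\label{eq:bound}
n+d\le\nu\le n+d+\sigma .
\end{equation}
\end{corollary}

\begin{proof}
The lower bound follows from Proposition~\ref{prop:nec}. For the upper bound, give both signals to the nodes of $Z$ and one signal to every other node, respecting $\cB_0$ and $\cC_0$. The sets $\cB$ and $\cC$ are nonempty, because either $Z\ne\emptyset$ or $\cG$ is acyclic. So Theorem~\ref{th:split} applies.

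Let $\cG$ be acyclic. The taut paths of positive length in $\cG^Z$ correspond to those of $\cG$ with no interior node in $Z$. For each pair with $\tau_{ij}\ge2$, set aside a shortest taut path. Each of the others has an interior node; choose one. Together with $\cB_0\cap\cC_0$, the chosen nodes form a set $Z$ with $|Z|\le d+\sigma$ for which $\cG^Z$ is unitaut.
\end{proof}

\section{Understanding taut paths}\label{sec:examples}

Three small examples show how the results are used.

\subsection{Example A}

Take the path $1\to2\to\dots\to7$ and add the edges $1\to3$, $3\to5$ and $5\to7$. This chain of three triangles is unitaut. Of the eight paths from $1$ to $7$, only $(1,3,5,7)$ is taut. Nodes $2$, $4$ and $6$ are both dources and dinks, while $3$ and $5$ are neither. By Corollary~\ref{cor:min}, $\nu=10$ and there are four minimal EMPs.

Choose the one that measures $3$ and excites $5$. The edge $3\to5$ then has an unexcited input and an unmeasured output, and yet (\ref{eq:G}) and (\ref{eq:three}) give
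\[
G_{53}=T_{53}-T_{54}T_{43}=\frac{T_{71}-T_{74}T_{41}}{T_{75}T_{31}} .
\]

Now remove the excitation of the dource $4$. The only turn ending with $4\to5$ is slack, so this edge becomes invisible. All other edges remain visible. By Theorem~\ref{th:modules}, exactly two of the nine modules are lost, namely $G_{54}$ and $G_{53}$.

\subsection{Example B}

Let nodes $1$ and $2$ be excited, node $3$ hidden, and nodes $4$ and $5$ measured. Take the edges $1\to3$, $2\to3$, $3\to4$, $3\to5$ and $1\to4$. Three of the four turns at node $3$ are taut, so its edges form one channel. Hence $G_{41}$ is generically identifiable, and indeed
\[
G_{41}=T_{41}-T_{42}T_{51}/T_{52}.
\]
If we add the edge $2\to5$, the graph is still unitaut and all edges are still visible. However, node $3$ now has two channels, $\{1\to3,\,3\to5\}$ and $\{2\to3,\,3\to4\}$. Condition 3) of Theorem~\ref{th:modules} fails, and $G_{41}$ is lost.

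\subsection{Example C}

Join a source $s$ to a sink $t$ by $k\ge1$ paths of two edges each. Then $d=0$ and $\sigma=k-1$. A middle node with a single signal has one module that enters $M$ only through $T_{ts}$. If there are two such nodes, changes in these two modules can cancel. Hence $\nu\ge n+k-1$, and the upper bound in (\ref{eq:bound}) is attained for every value of $\sigma$.

\section{Conclusion}\label{sec:conclu}

The conditions on dources and dinks are sufficient for a graph and all its induced subgraphs exactly when the graph is unitaut. On such a graph every nonzero entry of $T$ is a product along one taut path, and the maximal taut paths run from sources and dources to sinks and dinks. This gives all valid EMPs, explicit formulas for the modules, and the list of modules that any other EMP fails to identify.

For a graph outside this class the conditions may still be sufficient, but deciding this is coNP-hard. Splitting nodes always produces valid EMPs, although they need not be minimal: a loop with more than three nodes requires one split, and yet has $\nu=n$ \cite{MGBloop}.

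\end{document}
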